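\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tp}{top}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Approximation Schemes for Nash Social Welfare\\ with Few Distinct Gross Substitutes Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of dividing indivisible goods among $n$ agents so as to maximize Nash social welfare, the geometric mean of the agents' values. For identical additive valuations, Barman, Krishnamurthy and Vaish gave a greedy $1.061$-approximation, and approximation schemes are also known. We show that neither additivity nor a single common valuation is needed for a $(1+\varepsilon)$-approximation.

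Our main result is a randomized efficient polynomial-time approximation scheme for monotone \emph{gross substitutes} valuations, given by value oracles, when the agents are grouped into $o(n)$ \emph{types} and agents of the same type share a valuation. It combines a deterministic scheme for a bounded number of agents with a randomized polynomial-time algorithm whose ratio tends to $1$ as the average number of agents per type grows. The bound $o(n)$ cannot be relaxed to $cn$ for any constant $c>0$, since the problem is then APX-hard even for additive valuations.
\end{abstract}

\section{Introduction}

Nash social welfare ($\NSW$) is a standard objective for dividing indivisible goods fairly and efficiently. Maximizing it is APX-hard for additive valuations \cite{Lee}. Guarantees arbitrarily close to $1$ therefore require some restriction, and a natural one is that agents agree with each other. Barman, Krishnamurthy and Vaish \cite{BKV} proved that a greedy algorithm is a $1.061$-approximation for \emph{identical additive} valuations. Nguyen and Rothe \cite{NR} gave a polynomial-time approximation scheme (PTAS) for the same case. Their result was later strengthened to an additive error guarantee \cite{IK} and extended to unequal entitlements \cite{GHMV}. A constant number of additive agents admits a fully polynomial scheme (see \cite{GHMV}). For general additive valuations, the ratio $e^{1/e}\approx1.445$ of \cite{BKV2} was improved only recently \cite{Vis}.

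Beyond additive valuations, a central class is that of \emph{gross substitutes} (GS). It contains the additive, unit-demand, assignment and weighted matroid rank valuations, and is contained in the submodular class. Constant ratios were obtained for the subclass of Rado valuations \cite{GHV} and then for all submodular valuations \cite{LV}, where the ratio was reduced to $4+\varepsilon$ \cite{GHLVV} and $3.56+\varepsilon$ \cite{BFHLZ}. For a constant number of submodular agents, the threshold is $e/(e-1)$ \cite{GKK}. We know of no better published guarantees for the full GS class, even when all agents have the same valuation.

\paragraph{Our results and techniques}
We give a randomized efficient PTAS for GS valuations when there are $o(n)$ types of agents (Theorem~\ref{thm:main}). This improves the theorem of \cite{BKV} on identical valuations in three respects: the ratio $1.061$ becomes $1+\varepsilon$, additive valuations become gross substitutes, and one type becomes $o(n)$ types. The last two also go beyond the schemes cited above. The constants are very large, and we claim no improvement in running time for identical additive valuations.

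Schemes for identical additive valuations round the values, so that many goods become interchangeable. Under a GS valuation, the worth of a good depends on the rest of the bundle, and such rounding is unavailable. We instead split a bundle into a bounded \emph{core} and a \emph{tail} of goods with small marginal values. A tail keeps nearly all of its value when attached to a different core, and tails can be allocated by local search. For cores, we show that the best $h$-element subset of any set contains a near-substitute for every good of that set, in every context. Hence a violation of Hall's condition between requested and available goods has a witness of size at most $h$. A union bound over these witnesses lets us round a configuration linear program while failing only a vanishing fraction of the agents.

Several ingredients come from earlier work. The linear program and its solution by approximate separation are due to Feng and Li \cite{FL}. Our separation routine combines a Lagrangian approach to budgeted GS maximization (cf.\ Shioura \cite{Shi}) with representative sets in the spirit of \cite{DKS}. We use the dependent rounding of \cite{GKPS}, analyzed by concavity as in \cite{HO}. Protecting each agent by one matched good and a random set of further goods follows \cite{LV,FHLZ}. The union bound is a sample compression argument \cite{FW}, and the bundle-splitting step resembles an argument in \cite{WLG}. The local search uses the exchange graphs of discrete convex analysis \cite{Mur} and cuts long exchanges into short ones, as in \cite{LSV}.

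\section{Preliminaries}

\paragraph{Problem instance}
There are $n$ agents and a set $[m]$ of goods. The input groups the agents into $d$ \emph{types}. Type $a$ has $n_a\ge1$ agents and a monotone valuation $v_a:2^{[m]}\to\mathbb Z_{\ge0}$ with $v_a(\emptyset)=0$, given by a value oracle. We also write $v_i$ for the valuation of agent $i$. The symbol $\poly$ denotes a polynomial of absolute degree in $n$, $m$ and $\log v_{\max}$, where $v_{\max}=\max_a v_a([m])$. All constants in $O(\cdot)$ are absolute. Randomized algorithms may toss coins with rational biases.

We write $v(X\mid L)=v(X\cup L)-v(L)$, and $p(X)=\sum_{j\in X}p_j$ for a vector $p$. Adding and removing a good are written $X+j$ and $X-j$. The symbol $\bot$ is a null good, with $X+\bot=X-\bot=X$. Finally, $z^+=\max\{z,0\}$ and $\ln^+z=(\ln z)^+$.

\paragraph{Nash social welfare}
An allocation $A$ is a partition $(A_1,\dots,A_n)$ of $[m]$, and $\NSW(A)=(\prod_i v_i(A_i))^{1/n}$. We assume that the maximum, $\OPT$, is positive. The allocation is an \emph{$\alpha$-approximation} if $\NSW(A)\ge\OPT/\alpha$. Rescaling a valuation does not affect this property.

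\paragraph{Gross substitutes}
We use the characterization of Fujishige and Yang \cite{FY}. A valuation $v$ is GS if for all sets $X,Y$ and every $x\in X\setminus Y$, there is $y\in(Y\setminus X)\cup\{\bot\}$ with
\begin{equation}\label{eq:ex}
v(X)+v(Y)\le v(X-x+y)+v(Y+x-y).
\end{equation}
This property is preserved by scaling, restricting the ground set, passing to $v(\cdot\mid L)$, and adding an additive function. We need three standard facts \cite{KC,GS,Mur,PL}.
\begin{enumerate}
\item[(G1)] GS valuations are submodular. In particular, $\sum_{j\in S}v(j\mid S-j)\le v(S)$. Also, if $S$ is ordered and each good is charged its marginal value over its predecessors, then deleting a subset lowers $v(S)$ by at most the total charge of that subset.
\item[(G2)] Greedy algorithms find, in polynomial time, a maximizer of $v(X)-p(X)$, and a most valuable subset of a given size in a given set.
\item[(G3)] If a partition $(O_i)$ maximizes $\sum_i g_i(O_i)$ for monotone GS valuations $g_i$, then there are prices $p\ge0$ such that each $O_i$ maximizes $g_i(X)-p(X)$.
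\end{enumerate}

\paragraph{Representatives}
Fix a valuation $v$ and an integer $h\ge2$. For a set $H$, let $\rep(H)$ be a most valuable $h$-element subset of $H$, or $H$ itself if $|H|<h$. For $|B|=h$, define
\[
\cl(B)=B\cup\{x\notin B: v(B+x-y)\le v(B)\text{ for all }y\in B\}.
\]
For $|B|<h$, let $\cl(B)=B$. Note that $H\subseteq\cl(\rep(H))$.

\paragraph{Cores and tails}
Both of our algorithms have an integer accuracy parameter $J\ge10$. Put
\[
r_0=12J^6,\qquad \mathcal R=\{r_0J^s: s=0,\dots,J-1\}.
\]
The \emph{greedy order} $j_1(S),j_2(S),\dots$ of a nonempty set $S$ repeatedly takes a remaining good of $S$ with the largest marginal value, breaking ties by index. These marginal values are nonincreasing, and the first is $\tp(S)=\max_{j\in S}v(j)$.

For $r\in\mathcal R$, let $\core(S)$ and $\head(S)$ consist of the first $r$ and the first $rJ$ goods, respectively (or all of $S$ if it is shorter). Let $\tail(S)=S\setminus\head(S)$ and $\gap(S)=v(\head(S))-v(\core(S))$. Then
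\begin{equation}\label{eq:parts}
v(S)=v(\core(S))+\gap(S)+v(\tail(S)\mid\head(S)).
\end{equation}
Different choices of $r$ give disjoint ranges of positions $(r,rJ]$. Thus, making the dependence on $r$ explicit,
\begin{equation}\label{eq:gap}
\sum_{r\in\mathcal R}\gap_r(S)\le v(S)-\tp(S).
\end{equation}

\section{Main Results}

All three theorems concern monotone GS valuations in the model above.

\begin{theorem}[\textbf{Sublinearly many types}]\label{thm:main}
Fix a function $D(n)=o(n)$. There is a randomized algorithm that, given $\varepsilon\in(0,1]$ and a GS instance with $d\le D(n)$ types, returns a $(1+\varepsilon)$-approximation with probability at least $1/2$. Its running time is $F_D(\varepsilon)\cdot\poly$ for some function $F_D$.
\end{theorem}

Identical valuations are the case $D\equiv1$. Repeating the algorithm and keeping the best allocation makes the failure probability exponentially small. The theorem follows from the next two results, proved in Sections~\ref{sec:few} and~\ref{sec:many}.

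\begin{theorem}[\textbf{Few agents}]\label{thm:few}
There is a deterministic algorithm that, given $\varepsilon\in(0,1]$ and any GS instance, returns a $(1+\varepsilon)$-approximation in time $F(n,\varepsilon)\cdot\poly$ for some function $F$.
\end{theorem}

\begin{theorem}[\textbf{Many agents per type}]\label{thm:many}
There are an absolute constant $\kappa_0$ and a randomized polynomial-time algorithm with the following guarantee. Given a GS instance with $\kappa:=n/d\ge\kappa_0$, it returns, with probability at least $1/2$, an allocation with approximation ratio
\[
1+O\!\left(\frac{(\ln\ln\kappa)^2}{\ln\kappa}\right).
\]
\end{theorem}

Only the average size of a type matters here; some types may consist of a single agent.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\kappa_\varepsilon\ge\kappa_0$ such that the ratio in Theorem~\ref{thm:many} is at most $1+\varepsilon$ whenever $\kappa\ge\kappa_\varepsilon$. If $n/d\ge\kappa_\varepsilon$, use that theorem. Otherwise $D(n)/n>1/\kappa_\varepsilon$, so $n$ is bounded in terms of $\varepsilon$ and $D$, and we use Theorem~\ref{thm:few}.
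\end{proof}

\section{Few Agents: Proof of Theorem~\ref{thm:few}}\label{sec:few}

The proof uses three lemmas, all of which are needed again in Section~\ref{sec:many}. Lemma~\ref{lem:rep} replaces a good by a representative, Lemma~\ref{lem:tail} attaches a tail to a new core, and Lemma~\ref{lem:complete} allocates the goods that remain once the cores are fixed.

\begin{lemma}\label{lem:rep}
Let $v$ be GS, $|B|\le h$ and $x\in\cl(B)$. For every set $T$, there is $y\in B$ with $v(T+y)\ge(1-1/h)\,v(T+x)$.
\end{lemma}

\begin{proof}
The claim is immediate if $x\in B\cup T$. Otherwise $|B|=h$, and we apply \eqref{eq:ex} to $T+x$, $B$ and $x$. If it returns $y\in B$, then $v(B+x-y)\le v(B)$ gives $v(T+y)\ge v(T+x)$.

If it returns $\bot$, then $v(x\mid T)\le v(x\mid B)$. By (G1), some $y_0\in B$ has $v(B-y_0)\ge(1-1/h)v(B)$. Therefore
\[
v(B)\ge v(B-y_0+x)\ge(1-1/h)v(B)+v(x\mid B),
\]
so $v(x\mid T)\le v(B)/h$. Since $\sum_{y\in B}v(y\mid T)\ge v(B)-v(T)$, some $y\in B$ satisfies $v(y\mid T)\ge v(x\mid T)-v(T)/h$. The claim follows from $v(T)\le v(T+x)$.
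\end{proof}

\begin{lemma}\label{lem:tail}
Let $v$ be GS, $X\subseteq\tail(S)$ and $\sigma\ge(v(S)-\tp(S))/(rJ)$. For all sets $K$ and $U$,
\[
v\big(K\cup(X\setminus U)\big)\ge v(K)+v(X\mid\head(S))-\sigma\big(|K|+|X\cap U|\big).
\]
\end{lemma}

\begin{proof}
Let $L=\head(S)$ and $X'=X\setminus U$. For $y\in X$, the value $v(y\mid L)$ is at most each of the greedy marginal values in positions $2,\dots,rJ+1$. Thus $v(y\mid L)\le\sigma$, and $v(X'\mid L)\ge v(X\mid L)-\sigma|X\cap U|$.

We claim that $v(X'\mid W+x)\ge v(X'\mid W)-\sigma$ for every $W\supseteq L$ and $x\notin W$. If $x\in X'$, the decrease is $v(x\mid W)\le\sigma$. Otherwise \eqref{eq:ex} gives $y\in(X'\setminus W)\cup\{\bot\}$ with
\[
v(W+x)+v(W\cup X')\le v(W+y)+v\big((W\cup X')+x-y\big)\le v(W)+\sigma+v\big((W\cup X')+x\big),
\]
which is the claim. Adding the goods of $K$ to $L$ one at a time, we obtain
\[
v(X'\mid K)\ge v(X'\mid L\cup K)\ge v(X'\mid L)-\sigma|K|.\qedhere
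\]
\end{proof}

Call random sets $X_1,\dots,X_n$ a \emph{fractional packing} if $\sum_i\Pr[j\in X_i]\le1$ for every good $j$.

\begin{lemma}\label{lem:complete}
There is a deterministic procedure \textsc{Complete}, running in time $J^{O(J)}\cdot\poly$, that takes disjoint sets $P_i$ and positive rationals $\theta_i$ of polynomial size. It returns an allocation $A$ and sets $Z_i$ with $|Z_i|\le r_0$ and $A_i\supseteq P_i\cup Z_i$. For every fractional packing $(X_i)$ of goods outside $\bigcup_i(P_i\cup Z_i)$,
\begin{equation}\label{eq:complete}
\sum_{i=1}^n\frac{\E\min\{J^4\theta_i,\ v_i(P_i\cup Z_i\cup X_i)\}}{v_i(A_i)+(\theta_i-v_i(P_i))^+}\le\Big(1+\frac6J\Big)n.
\end{equation}
\end{lemma}

We first derive Theorem~\ref{thm:few}, and then prove Lemma~\ref{lem:complete}.

\paragraph{Algorithm for few agents}
Set $J=\lceil32n/\varepsilon\rceil$. For each $r\in\mathcal R$, put $h=rJ$ and do the following.
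\begin{enumerate}
\item For each agent $i$, start from $H=[m]$ and repeat $rn$ times: compute $\rep(H)$ for $v_i$, call it a \emph{layer} of $i$, and delete it from $H$.
\item Enumerate all disjoint sets $K_1,\dots,K_n$ such that $|K_i|\le r$, $v_i(K_i)>0$, and $K_i$ lies in the union of the layers of $i$.
\item Enumerate all choices $\theta_i=2^{k_i}v_i(K_i)/J^4$ with integers $0\le k_i\le\lceil\log_2(2m)\rceil$, and run \textsc{Complete} with $P_i=K_i$.
\end{enumerate}
Return the best allocation found.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
The number of choices in Step 2 depends only on $n$ and $\varepsilon$. Step 3 has at most $(\log_2m+3)^n$ choices, which is at most $m$ times a function of $n$. This proves the time bound.

Let $O$ be optimal, and rescale so that $v_i(O_i)=1$ for all $i$. By \eqref{eq:gap}, some $r\in\mathcal R$ has $\sum_i\gap(O_i)\le n/J$. Start with $K_i=\core(O_i)$. Suppose that $x\in K_i$ lies in no layer of $i$. Then $x\in\cl(B)$ for each of the $rn$ layers $B$ of $i$. The sets $K_1,\dots,K_n$ contain at most $rn-1$ other goods, so one layer avoids them all. Replace $x$ by a good of that layer, using Lemma~\ref{lem:rep} with $T=K_i-x$. After at most $r$ replacements per agent, we reach a choice considered in Step 2, with
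\[
v_i(K_i)\ge(1-1/J)\,v_i(\core(O_i))\ge\frac1{2m}.
\]
In Step 3, consider the least $k_i$ with $J^4\theta_i\ge1$. Either $k_i=0$ or $J^4\theta_i<2$, so $(\theta_i-v_i(K_i))^+\le2/J$.

Let $U=\bigcup_i(K_i\cup Z_i)$, so that $|U|\le2rn$, and let $X_i=\tail(O_i)\setminus U$. Lemma~\ref{lem:tail} with $\sigma=1/(rJ)$, together with \eqref{eq:parts}, gives
\[
v_i(K_i\cup Z_i\cup X_i)\ge1-\frac1J-\frac nJ-\frac{2r+2rn}{rJ}\ge1-\frac{6n}J.
\]
Write $u_i$ for the denominators in \eqref{eq:complete}. Then $\sum_i1/u_i\le n(1+6/J)/(1-6n/J)\le2n$. In particular $u_i\ge1/(2n)$, so $v_i(A_i)\ge u_i-2/J\ge(1-4n/J)u_i$. The geometric mean is at least the harmonic mean, and hence
\[
\NSW(A)\ge\frac{(1-4n/J)(1-6n/J)}{1+6/J}\ge1-\frac{16n}J\ge\frac1{1+\varepsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $\delta=1/(12J^2)$, and start with all $Z_i$ empty. Process the agents in turn. While $|Z_i|<r_0$ and some unassigned good $j$ has $v_i(j\mid P_i\cup Z_i)>\delta\theta_i$, add $j$ to $Z_i$. Let $M$ be the set of goods left unassigned, and define
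\[
b_i=v_i(P_i\cup Z_i)+(\theta_i-v_i(P_i))^+\ge\theta_i.
\]
If $|Z_i|=r_0$, then $b_i\ge r_0\delta\theta_i=J^4\theta_i$, and we set $f_i\equiv0$. Otherwise we set $f_i=v_i(\cdot\mid P_i\cup Z_i)$ on $M$. In both cases $f_i$ is GS and $f_i(j)\le\delta b_i$ for all $j\in M$.

We improve an arbitrary partition $(S_i)$ of $M$ by local search, and finally output $A_i=P_i\cup Z_i\cup S_i$.

\emph{The exchange graph.} For the current partition, let $w_i=b_i+f_i(S_i)$ and $g_i=f_i/w_i$. For $j\in S_i$, put
\[
c_j=\frac1m+g_i\big(j\mid\{j'\in S_i:j'<j\}\big).
\]
Then $c(M)\le2n$, and $g_i(S_i\setminus Y)\ge g_i(S_i)-c(Y)$ for $Y\subseteq S_i$. Define the GS valuations $G_i(X)=g_i(X)+c(X\cap S_i)/J$.

Form a directed multigraph on $M\cup\{\bot\}$. For each agent $i$, each $x\in(M\setminus S_i)\cup\{\bot\}$ and each $y\in S_i\cup\{\bot\}$, not both null, include an arc $x\to y$ with label $i$ and gain $G_i(S_i+x-y)-G_i(S_i)$. Also include an unlabeled arc $y\to\bot$ of gain $0$ for each $y\in M$. Note that the arc $\bot\to y$ has gain at least $-2c_y$. By dynamic programming, look for a closed walk with at most $J+2$ arcs and positive total gain. Stop if there is none.

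\emph{Such a walk yields progress.} Let $Q$ be the set of goods on the walk and $I$ the set of its labels. Both have size at most $J+2\le2J$, and $I$ contains the owners of all goods in $Q$. Suppose that no reassignment of $Q$ among $I$ increases $\sum_iG_i$. Apply (G3) to the valuations $G_i(\cdot\mid S_i\setminus Q)$, $i\in I$, on $Q$. We get prices $p\ge0$ such that each arc $x\to y$ of the walk has gain at most $p_x-p_y$, where $p_\bot=0$. These bounds sum to zero, a contradiction.

An improving reassignment $(S'_i)$ can therefore be found among $J^{O(J)}$ candidates, and we move to it. Let $Y\ne\emptyset$ be the set of goods that change owner, and let $\Delta_i=g_i(S'_i)-g_i(S_i)$ and $\Delta=\sum_i\Delta_i$. Then
\[
\Delta>\frac{c(Y)}J\ge\frac1{Jm},\qquad \sum_i(-\Delta_i)^+\le c(Y)<J\Delta,\qquad|\Delta_i|\le2J\delta=\frac1{6J}.
\]
It follows that $\sum_i\Delta_i^2\le(2J+1)\Delta/(6J)\le\Delta/2$. Thus $\sum_i\ln w_i$ increases by
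\[
\sum_i\ln(1+\Delta_i)\ge\Delta-\sum_i\Delta_i^2>\frac1{2Jm}.
\]
Since $0\le\sum_i\ln(w_i/b_i)\le\delta m$ throughout, there are at most $m^2$ moves.

\emph{The guarantee at termination.} Let $(O_i)$ be any partition of $M$. If there is $x\in O_i\setminus S_i$, then \eqref{eq:ex} gives $y\in(S_i\setminus O_i)\cup\{\bot\}$ with
\[
G_i(O_i)-G_i(S_i)\le\big[G_i(S_i+x-y)-G_i(S_i)\big]+\big[G_i(O_i-x+y)-G_i(S_i)\big].
\]
If $O_i\subsetneq S_i$, the same inequality holds with $x=\bot$ and any $y\in S_i\setminus O_i$. By induction, $G_i(O_i)-G_i(S_i)$ is at most the total gain of a set of arcs labeled $i$. These arcs leave each good of $O_i\setminus S_i$ once, enter each good of $S_i\setminus O_i$ once, and touch no other good. Taken over all agents, they decompose into cycles that share no goods.

A cycle with at most $J$ arcs has nonpositive gain. In a longer cycle, consider $J$ consecutive arcs, leading from $x$ to $y$. They can be closed up through $\bot$ with at most two more arcs, so their gain is at most $2c_x$, where $c_\bot=0$. Every arc lies in exactly $J$ such segments. The total gain of all cycles is thus at most $2c(M)/J$. Consequently,
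\begin{equation}\label{eq:linear}
\sum_ig_i(O_i)\le\sum_iG_i(S_i)+\frac{4n}J\le\sum_ig_i(S_i)+\frac{6n}J.
\end{equation}

Now let $(O_i)$ maximize $\sum_ig_i(O_i)$, and take prices $p$ from (G3). A fractional packing has $\sum_i\E\,p(X_i)\le p(M)$, so $\sum_i\E g_i(X_i)\le\sum_ig_i(O_i)$. With \eqref{eq:linear}, this yields
\[
\sum_i\frac{b_i+\E f_i(X_i)}{w_i}\le\Big(1+\frac6J\Big)n.
\]
Each numerator here is at least the corresponding numerator in \eqref{eq:complete}, and each denominator is at most the corresponding denominator.
\end{proof}

\section{Many Agents per Type: Proof of Theorem~\ref{thm:many}}\label{sec:many}

Here we obtain the cores from a linear program. Lemma~\ref{lem:lp} provides a well-structured fractional solution. We round it, and show that almost every agent receives a good core (Lemma~\ref{lem:fail}) and that very low values are rare (Lemma~\ref{lem:floor}). The procedure \textsc{Complete} allocates the remaining goods.

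Let $J$ be the largest integer with $(12J^{J+6})^8\le\kappa$, and choose $\kappa_0$ so that $J\ge10$. Then $J=\Theta(\ln\kappa/\ln\ln\kappa)$ and $J^{O(J)}\le n^{O(1)}$. Moreover,
\begin{equation}\label{eq:dn}
d/n\le(rJ)^{-8}\qquad\text{for all }r\in\mathcal R.
\end{equation}

\begin{lemma}\label{lem:lp}
In time $J^{O(J)}\cdot\poly$, one can compute numbers $\tau_a>0$ and explicit distributions $\mu_a$ over sets of goods such that
\begin{enumerate}
\item[(a)] $\sum_an_a\Pr_{S\sim\mu_a}[j\in S]\le1$ for every good $j$;
\item[(b)] $\sum_an_a\E_{S\sim\mu_a}\ln v_a(S)\ge n\ln\OPT-O(n/J)$;
\item[(c)] $\tau_a\le v_a(S)\le\tp(S)+6\tau_a$ for every $S$ in the support of $\mu_a$.
\end{enumerate}
\end{lemma}

We prove this lemma after the theorem. Until then, rescale the valuations so that $\tau_a=1$ for every $a$.

\paragraph{Dependent rounding}
The procedure of \cite{GKPS} takes a bipartite graph with edge weights in $[0,1]$ and selects a random set of edges in polynomial time. Each edge is selected with probability equal to its weight, and every degree is the floor or the ceiling of the weighted degree. Each step of the procedure alternately adds and subtracts a random mean-zero amount along a simple cycle or path.

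Fix a vertex, and let $Y$ be its set of selected neighbors. Let $\widetilde Y$ contain each neighbor independently, with the same marginal probability. Then
\begin{equation}\label{eq:dom}
\E\,\varphi(Y)\le\E\,\varphi(\widetilde Y)\qquad\text{for every supermodular function }\varphi.
\end{equation}
Indeed, a step changes the weights at this vertex, if at all, in a direction $e_j$ or $e_j-e_k$. The multilinear extension of $\varphi$ is linear in the first direction and concave in the second. Its expectation therefore never increases.

\paragraph{Algorithm for many agents per type}
\begin{enumerate}
\item Compute the distributions $\mu_a$. Using \eqref{eq:gap} and Lemma~\ref{lem:lp}(c), choose $r\in\mathcal R$ with $\sum_an_a\E_{\mu_a}\gap(S)\le6n/J$. Put $h=rJ$.

\item Form a bipartite graph with the goods on one side. The other side has a \emph{pool} $(a,s)$ for each type $a$ and $s\in[r]$, and a \emph{reserve} for each agent. With $S\sim\mu_a$, the edge to good $j$ has weight
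\[
\begin{array}{ll}
n_a\Pr[j_1(S)=j]&\text{at pool }(a,1),\\[2pt]
(1-1/J)\,n_a\Pr[j_s(S)=j]&\text{at pool }(a,s),\ s\ge2,\\[2pt]
(1/J)\Pr[j\in S-j_1(S)]&\text{at the reserve of an agent of type }a.
\end{array}
\]
Apply dependent rounding. Let $Y_{a,s}$ and $R_i$ be the sets of goods given to the pools and reserves. By Lemma~\ref{lem:lp}(a), each good has weighted degree at most $1$, so these sets are disjoint. Also, $|Y_{a,1}|=n_a$.

\item Independently of Step 2 and of the other agents, each agent $i$ of type $a$ draws $S_i\sim\mu_a$, and independently becomes a \emph{donor} with probability $1/J$. Its \emph{request} in round $1$ is $j_1(S_i)$. For $2\le s\le r$, its request in round $s$ is $j_s(S_i)$, provided that this good exists and $i$ is not a donor.

\item For each type $a$, run rounds $s=1,\dots,r$. The participants in round $s$ are the agents of type $a$ that have a request and have not failed earlier. Let $T_i$ consist of the goods that $i$ received in earlier rounds and the goods of $\core(S_i)$ in positions after $s$. Agent $i$ \emph{accepts} $y\in Y_{a,s}$ if
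\[
v_a(T_i+y)\ge(1-1/h)\,v_a(T_i+j_s(S_i)).
\]
Assign goods by a maximum matching between participants and goods they accept. Unmatched participants \emph{fail}. In round $1$, give each failed agent one of the unmatched goods of $Y_{a,1}$.

\item Let $K_i$ be the set of goods that $i$ received in Step 4, and let $P_i=K_i\cup R_i$. Return the allocation $A$ computed by \textsc{Complete} with $\theta_i=v_i(P_i)$.
\end{enumerate}

The algorithm runs in polynomial time. Every agent of type $a$ receives exactly one good of $Y_{a,1}$, so $\theta_i>0$. If $i$ is not a donor and never fails, its requested core is replaced one good at a time, and
\begin{equation}\label{eq:core}
v_i(K_i)\ge(1-1/h)^r\,v_i(\core(S_i))\ge(1-1/J)\,v_i(\core(S_i)).
\end{equation}

\begin{lemma}\label{lem:fail}
The expected number of agents that fail is $O(n/J)$.
\end{lemma}

\begin{proof}
Fix a pool $(a,s)$. Write $k=n_a$ and $Y=Y_{a,s}$, and let $x_j$ be the edge weights at this pool. Then $x([m])\le k$ and $x([m])-1\le|Y|\le k$. For $|B|\le h$, let $N_B$ count the agents of type $a$ that have a request in round $s$ lying outside $\cl(B)$, including agents that failed earlier. This variable is binomial with mean $x([m]\setminus\cl(B))$, and the family $(N_B)$ is independent of $Y$.

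Let $I$ be a set of participants, and let $\Gamma(I)\subseteq Y$ be the set of goods accepted by at least one of them. Put $B=\rep(Y\setminus\Gamma(I))$. No agent of $I$ accepts a good of $B$, so by Lemma~\ref{lem:rep} all their requests lie outside $\cl(B)$. Hence $|I|\le N_B$. Also $Y\setminus\Gamma(I)\subseteq\cl(B)$, so $|\Gamma(I)|\ge|Y|-|Y\cap\cl(B)|$.

By the deficiency form of Hall's theorem, the number of failures in this round is therefore at most $1+D_1+D_2$, where
\[
D_1=\max_B\big(N_B-x([m]\setminus\cl(B))\big),\qquad
D_2=\max_B\big(|Y\cap\cl(B)|-x(\cl(B))\big).
\]
Both maxima range over $B\subseteq Y$ with $|B|\le h$. This bound does not involve the sets $T_i$, so their dependence on earlier rounds is harmless.

Let $\lambda=k^{-1/2}$, so that $e^\lambda-1\le\lambda+\lambda^2$ and $\lambda^2k=1$. A sum $N$ of independent indicators with $\E N\le k$ then satisfies $\E e^{\lambda(N-\E N)}\le e$. Given $Y$, there are at most $(k+1)^h$ choices of $B$. Thus $\E e^{\lambda D_1}\le e(k+1)^h$.

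For a fixed $B\subseteq[m]$, consider the function $Y\mapsto\mathbf 1[B\subseteq Y]\,e^{\lambda|Y\cap(\cl(B)\setminus B)|}$. It is a product of nonnegative nondecreasing functions of distinct coordinates, and is therefore supermodular. By \eqref{eq:dom}, its expectation is at most $e^{1+\lambda x(\cl(B))}\prod_{j\in B}x_j$. Summing over $B$ gives
\[
\E e^{\lambda(D_2-h)}\le e\sum_{B\subseteq[m],\,|B|\le h}\ \prod_{j\in B}x_j\le e(k+1)^h.
\]
By Jensen's inequality, the expected number of failures at this pool is at most
\[
1+h+2\sqrt k\,\big(1+h\ln(k+1)\big)=O(hk^{3/4}).
\]
Finally, $\sum_an_a^{3/4}\le n(d/n)^{1/4}\le n/(rJ)^2$ by concavity and \eqref{eq:dn}. Summing over all types and the $r$ rounds gives $O(rhn/(rJ)^2)=O(n/J)$.
\end{proof}

\begin{lemma}\label{lem:floor}
For $0<z\le1/2$, the expected number of agents with $v_i(P_i)<z$ is at most $n\sqrt{8Jz}$.
\end{lemma}

\begin{proof}
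Fix a type $a$, and let $q=\Pr_{\mu_a}[\tp(S)<z]$. The agents of this type hold distinct goods of $Y_{a,1}$, so the expected fraction of them with $v_a(P_i)<z$ is at most $q$. For $q>0$, we show that each of them also satisfies $\Pr[v_a(R_i)<z]\le8Jz/q$. This suffices, because $\min\{q,8Jz/q\}\le\sqrt{8Jz}$.

Let $f(X)=v_a(\{j\in X:v_a(j)<z\})$ and $\psi(X)=e^{-f(X)/z}$. Since $f$ is monotone and submodular, $\psi$ is supermodular. Let $x_j$ be the edge weights at the reserve of $i$. If $S$ is in the support of $\mu_a$ and $\tp(S)<z$, then $f(S-j_1(S))\ge1-z\ge1/2$. By submodularity, every set $R$ therefore satisfies
\begin{equation}\label{eq:reserve}
\frac q{2J}\le\frac1J\,\E_{\mu_a}f(S-j_1(S))\le f(R)+\sum_jx_jf(j\mid R).
\end{equation}
Now let $R$ contain each good $j$ independently with probability $x_j$. Since $\psi(R-j)\le e\,\psi(R)$,
\[
x_j\,\E[f(j\mid R)\psi(R)]\le\E\big[\mathbf 1[j\in R]f(j\mid R-j)\psi(R-j)\big]\le e\,\E\big[\mathbf 1[j\in R]f(j\mid R-j)\psi(R)\big].
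\]
Multiply \eqref{eq:reserve} by $\psi(R)$ and take expectations. Using (G1) and $te^{-t/z}\le z/e$, we get
\[
\frac q{2J}\,\E\psi(R)\le(1+e)\,\E[f(R)\psi(R)]\le\frac{(1+e)z}e.
\]
Markov's inequality and \eqref{eq:dom} now give $\Pr[v_a(R_i)<z]\le e\,\E\psi(R_i)\le e\,\E\psi(R)\le8Jz/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We construct a fractional packing of tails, used only in the analysis, and compare $A$ with it.

\emph{The fractional packing.} For type $a$, define the \emph{class} of a set $S$ as
\[
\big\lfloor J\min\{J,v_a(\core(S))\}\big\rfloor\in\{0,\dots,J^2\}.
\]
Let $\pi_{a,c}$ be the probability of class $c$ under $\mu_a$. Among the agents of type $a$ whose set $S_i$ has class $c$, call the first $\lfloor n_a\pi_{a,c}\rfloor$ \emph{active} (or all of them, if there are fewer). By the variance bound for a binomial variable, each pair $(a,c)$ has at most $1+\sqrt{n_a}$ inactive agents in expectation. By \eqref{eq:dn}, the expected total is $O(J^2\sqrt{dn})=O(n/J)$.

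For each agent $i$ of type $a$, draw a fresh set $S'_i$ from $\mu_a$ conditioned on having the class of $S_i$. Unconditionally, $S'_i$ has law $\mu_a$ and is independent of Step 2. Let
\[
W=\bigcup_iR_i,\qquad U=\bigcup_i(K_i\cup Z_i),\qquad\text{so that }|U|\le2rn.
\]
Set $X_i=\tail(S'_i)\setminus(W\cup U)$ if $i$ is active, and $X_i=\emptyset$ otherwise. Conditioned on all random choices of the algorithm, every good $j$ satisfies
\begin{equation}\label{eq:packing}
\sum_{i\text{ active}}\Pr[j\in S'_i]\le\sum_{a,c}n_a\pi_{a,c}\Pr_{\mu_a}[j\in S\mid S\text{ has class }c]\le1.
\end{equation}
Thus Lemma~\ref{lem:complete} applies under this conditioning. Define
\[
V_i=\min\{J^4v_i(P_i),\ v_i(P_i\cup Z_i\cup X_i)\}\ge v_i(P_i).
\]
From \eqref{eq:complete} and $\ln t\le t-1$, with expectations now over all randomness,
\begin{equation}\label{eq:compare}
\sum_i\E\ln v_i(A_i)\ge\sum_i\E\ln V_i-6n/J.
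\end{equation}
Let $\bar V_i$ be the point of $[J^{-3},J]$ nearest to $V_i$. We bound the three terms of the identity
\[
\ln V_i=\ln^+(V_i/J)-\ln^+(J^{-3}/V_i)+\ln\bar V_i.
\]

\emph{High values.} The value $V_i$ is at least that of the good which $i$ receives in round $1$. The function $\ln^+(t/J)$ is nondecreasing and $(1/J)$-Lipschitz. The marginals of $Y_{a,1}$ and Lemma~\ref{lem:lp}(c) therefore give
\begin{equation}\label{eq:high}
\sum_i\E\ln^+\frac{V_i}J\ge\sum_an_a\E_{\mu_a}\ln^+\frac{\tp(S)}J\ge\sum_an_a\E_{\mu_a}\ln^+\frac{v_a(S)}J-\frac{6n}J.
\end{equation}

\emph{Low values.} By Lemma~\ref{lem:floor},
\begin{equation}\label{eq:low}
\sum_i\E\ln^+\frac{J^{-3}}{V_i}\le\int_0^{J^{-3}}n\sqrt{8Jz}\,\frac{dz}z=O(n/J).
\end{equation}

\emph{The middle range.} Let $t_i=\min\{J,v_i(S'_i)\}\in[1,J]$. We always have $\ln(t_i/\bar V_i)\le4\ln J$. Call $i$ \emph{bad} if it is a donor, fails, is inactive, or has $v_i(P_i)<J^{-3}$. By Lemmas~\ref{lem:fail} and~\ref{lem:floor} and the count of inactive agents, the expected number of bad agents is $O(n/J)$.

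Put $\sigma=6/(rJ)$, and define the nonnegative quantities
\begin{align*}
\omega_i&=v_i\big(\tail(S'_i)\mid\head(S'_i)\big)-v_i\big(\tail(S'_i)\setminus W\mid\head(S'_i)\big),\\
\xi_i&=\gap(S'_i)+\omega_i+\sigma\,|S'_i\cap U|\cdot\mathbf 1[i\text{ is active}]+14/J.
\end{align*}
We claim that $\sum_i\E\xi_i=O(n/J)$. The gaps contribute at most $6n/J$ by the choice of $r$. Each good lies in $W$ with probability at most $1/J$, and $W$ is independent of $S'_i$. Hence (G1) and Lemma~\ref{lem:lp}(c) give $\E\omega_i\le6/J$. By \eqref{eq:packing}, the third terms contribute at most $2rn\sigma=12n/J$. This proves the claim.

Suppose that $i$ is not bad. Since $S_i$ and $S'_i$ have the same class, \eqref{eq:core} gives
\[
v_i(K_i)\ge(1-1/J)\min\{J,v_i(\core(S'_i))\}-1/J.
\]
Apply Lemma~\ref{lem:tail} with $K=K_i\cup Z_i$ and $X=\tail(S'_i)\setminus W$. Using $\sigma|K|\le12/J$ and \eqref{eq:parts}, we obtain
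\[
v_i(P_i\cup Z_i\cup X_i)\ge(1-1/J)t_i-(\xi_i-1/J)\ge(1-\xi_i)t_i.
\]
As $J^4v_i(P_i)\ge J\ge t_i$, it follows that $\bar V_i\ge(1-\xi_i)t_i$. If $\xi_i\le1/2$, then $\ln(t_i/\bar V_i)\le2\xi_i$. Otherwise $\ln(t_i/\bar V_i)\le4\ln J\le8\xi_i\ln J$. Adding the contribution of the bad agents, we conclude that
\begin{equation}\label{eq:middle}
\sum_i\E\ln\bar V_i\ge\sum_an_a\E_{\mu_a}\ln\min\{J,v_a(S)\}-O\Big(\frac{n\ln J}J\Big).
\end{equation}

Since $\ln t=\ln^+(t/J)+\ln\min\{J,t\}$, inequalities \eqref{eq:compare}--\eqref{eq:middle} and Lemma~\ref{lem:lp}(b) yield
\[
\E\ln\frac{\OPT}{\NSW(A)}=O\Big(\frac{\ln J}J\Big)=O\Big(\frac{(\ln\ln\kappa)^2}{\ln\kappa}\Big).
\]
The random variable on the left is nonnegative, so Markov's inequality completes the proof.
\end{proof}

It remains to prove Lemma~\ref{lem:lp}. We return to the original integer valuations, and begin with approximate separation.

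\begin{lemma}\label{lem:sep}
Given a nonzero GS valuation $v$ and rational prices $p\ge0$, one can maximize $\ln v(S)-p(S)$ to within additive error $9/J$ in time $J^{O(J)}$ times a polynomial in the input size.
\end{lemma}

\begin{proof}
Let $S^*$ be a maximizer, and let $j^*=j_1(S^*)$. For $j\in S^*-j^*$, put $s_j=v(j\mid S^*-j)/v(S^*)$. These numbers sum to at most $1$. Each is at most $1/2$, since $v(S^*-j)\ge v(j^*)\ge v(j)$. Optimality gives $p_j\le-\ln(1-s_j)\le2s_j\le1$. Call a good \emph{cheap} if its price is at most $1/J$. Then at most $2J$ goods of $S^*-j^*$ are not cheap.

Group the goods with prices in $(1/J,1]$ into at most $J^2$ price intervals of width $1/J^2$. Compute the representatives of each group, with $h=J^2$. Using Lemma~\ref{lem:rep}, successively replace each good of $S^*-j^*$ that is neither cheap nor a representative by a representative of its group. A replacement lowers the objective by at most $1/J^2-\ln(1-1/J^2)\le3/J^2$.

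Thus some set within $6/J$ of the optimum has the form $L\cup X^*$, where $L$ consists of one positively valued good and at most $2J$ representatives, and $X^*$ consists of cheap goods outside $L$. Enumerate the $mJ^{O(J)}$ choices of $L$. For each, let $f(X)=v(L\cup X)$ on the cheap goods outside $L$. It suffices to maximize $\ln f(X)-p(X)$ to within $3/J$.

For $k=0,1,\dots$, let $w_k=v(L)(1+1/(mJ))^k$, and use (G2) to find a maximizer $C_k$ of $f(X)-w_kp(X)$. Stop at the first $k$ with $f(C_k)<w_k$. This index is positive and polynomially bounded. Write $w=w_k$ and $G(X)=f(X)/w-p(X)$. The optimality of $C_{k-1}$ and the bound $p(C_{k-1})\le m/J$ give
\[
G(C_{k-1})\ge G(C_k)-\frac{w-w_{k-1}}w\,p(C_{k-1})\ge G(C_k)-\frac1J.
\]

Walk from $C_{k-1}$ to $C_k$ by repeatedly applying \eqref{eq:ex} to the current set and $C_k$, in either order. Each step moves closer to $C_k$, adding at most one good and removing at most one. Since $C_k$ maximizes $G$, the value of $G$ never decreases along the walk.

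Let $X^-$ be the first set on the walk with $f(X^-)<w$. Let $X^+$ be its predecessor, or $X^-$ itself if it has none. Then $f(X^+)\ge w_{k-1}$ and $p(X^+)\le p(X^-)+1/J\le1-G(C_k)+2/J$. Therefore
\[
\ln f(X^+)-p(X^+)\ge\ln w-1+G(C_k)-3/J.
\]
On the other hand, $\ln t\le\ln w-1+t/w$ shows that every $X$ has $\ln f(X)-p(X)\le\ln w-1+G(C_k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
For $v_a(S)>0$, let $\ell_a(S)$ be a fixed, efficiently computable rational within $1/J$ of $\ln v_a(S)$. Consider the linear program that maximizes $\sum_an_a\E_{\mu_a}\ell_a(S)$ over distributions on positively valued sets, subject to (a). An optimal allocation gives a feasible solution, so the optimum $\Lambda$ is at least $n\ln\OPT-n/J$. The dual is
\[
\min\ \sum_an_au_a+p([m])\quad\text{subject to}\quad u_a+p(S)\ge\ell_a(S)\ \text{ for all }(a,S),\qquad p\ge0.
\]
Lemma~\ref{lem:sep} either finds a violated dual constraint or certifies that raising every $u_a$ by $11/J$ gives a feasible point.

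For each multiple $o$ of $n/J$ in $[-2n,n\ln v_{\max}]$, run the ellipsoid method \cite{GLS} on the dual constraints together with $\sum_an_au_a+p([m])\le o$. Abandon the run if no violated constraint is found. One choice of $o$ satisfies $\Lambda-12n/J\le o<\Lambda-11n/J$, and its run is never abandoned. That run produces polynomially many constraints that certify infeasibility. By duality, the primal restricted to the corresponding pairs $(a,S)$ has optimum greater than $o$.

Collect the pairs from all runs. For each collected pair $(a,S)$ and each interval $I$ of $[m]$, add the pair $(a,S\cap I)$ if $v_a(S\cap I)>0$. Solve the primal restricted to this family exactly. The solution satisfies (a) and (b).

For (c), let $\tau_a$ be the least value of a set in the support of $\mu_a$, attained by $S_0$. Suppose that some $S$ in the support has $v_a(S)>\tp(S)+6\tau_a$. Let $X$ be the shortest prefix of $S$, in index order, with $v_a(X)>3\tau_a$, and let $Y=S\setminus X$. Then $v_a(X)\le3\tau_a+\tp(S)$, so $v_a(Y)>3\tau_a$. Both sets belong to the restricted family, and
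\[
v_a(X)\,v_a(Y)>\tfrac32\tau_a\big(v_a(X)+v_a(Y)\big)\ge\tfrac32\,v_a(S_0)\,v_a(S).
\]
Move a small probability mass from $S$ to $X$, and the same mass from $S_0$ to $Y$. This preserves (a). It increases the objective, because $\ln(3/2)>4/J$. This contradicts optimality and proves (c).
\end{proof}

Finally, a padding argument shows that Theorem~\ref{thm:main} does not extend to linearly many types.

\begin{example}[\textbf{Tightness of the bound on the number of types}]
Fix $c\in(0,1]$. Lee \cite{Lee} showed that, for some $\varepsilon_0>0$, it is NP-hard to approximate $\NSW$ within $1+\varepsilon_0$ for additive valuations. Given such an instance with $n'$ agents, let $n=\lceil(n'+1)/c\rceil\le3n'/c$. Add $n-n'$ new agents and as many new goods. The new agents have the additive valuation that assigns $1$ to each new good and $0$ to each old good. The old agents assign $0$ to the new goods.

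The resulting instance has at most $n'+1\le cn$ types. In any allocation with positive $\NSW$, every new agent has value exactly $1$. A $(1+\varepsilon_0)^{c/3}$-approximation for this instance therefore gives a $(1+\varepsilon_0)$-approximation for the original one. Hence instances with at most $cn$ types admit no PTAS unless $\mathrm P=\mathrm{NP}$, and no randomized PTAS unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{example}

\end{document}
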